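# How Many Treatment Values Can the Wald-CIC Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fuzzy differences-in-differences designs, de Chaisemartin and D'Haultfœuille identify the effect of an ordered treatment by a time-corrected Wald ratio (Wald-TC) or a changes-in-changes Wald ratio (Wald-CIC). The second requires one quantile-quantile transform per treatment value. We determine how well it can be estimated when there are many values. We assume a bounded outcome, a first stage bounded away from zero, and conditional outcome densities that are bounded away from zero and lie in a Hölder ball of order $s\ge 0$. With $n$ observations per group and period, and $K$ values of comparable frequencies such that $K\log(eK)\le n$, the minimax error has order
$$n^{-1/2}+\Big(\frac{K}{n\log (eK)}\Big)^{s+1/2}.$$
For $s=0$, root-$n$ estimation is therefore impossible as soon as $K\to\infty$, whereas the Wald-TC tolerates $K$ of order $n/\log n$. We also consider a continuous treatment whose densities are bounded above and below. If their ratio between groups has smoothness $s\in(0,1]$, and so do the outcome densities as functions of the treatment (in mean square), the rate is $n^{-1/2}+(n\log n)^{-s}$. A bias correction based on L-moments attains both rates.

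## 1 Introduction

A fuzzy differences-in-differences design compares a group whose treatment increases between two dates with a control group that is itself partly treated. De Chaisemartin and D'Haultfœuille (2018, hereafter CD) propose two estimands for the case where the distribution of the treatment is stable in the control group. Both measure the effect of time separately at each treatment value. The Wald-TC does so with a difference in means. The Wald-CIC uses a quantile-quantile transform, so its identifying assumption does not depend on the scale of the outcome.

CD prove root-$n$ asymptotic normality for a binary treatment (their Theorem 4.1). They extend identification to ordered treatments (their Theorem 3.2), and indicate that it carries over to continuous ones. In their application, however, they merge years of schooling into five categories, so that no transform is estimated from very few units. This raises the question of whether a better estimator could use all the treatment values at no cost.

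We answer it by deriving the minimax rate for the Wald-CIC. Throughout, the outcome is bounded and the first stage is bounded away from zero. The conditional outcome densities are bounded away from zero and have Hölder smoothness $s$. The case $s=0$, in which densities are only continuous and uniformly bounded, is a uniform version of CD's regularity condition.

First, we consider $K$ treatment values of comparable frequencies, with $K\log(eK)\le n$. For $s=0$, root-$n$ estimation is possible if and only if $K$ stays bounded. For $s>0$, it is possible if and only if $K=O(n^{2s/(2s+1)}\log n)$. Our lower bound uses only distributions that satisfy CD's causal model. The matching upper bound comes from an explicit estimator.

Second, we consider a continuous treatment, with densities of smoothness $\beta$ in the treatment. Root-$n$ estimation requires $4\beta s\ge1$. Thus, when $s=0$, no finite amount of smoothness in the treatment suffices. When smoothness in the treatment is measured in mean square, we obtain the exact rate over a range of $(s,\beta)$ that includes every $s=\beta\le1$. In that case the root-$n$ threshold is $s=1/2$.

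On the same models, the Wald-TC can be estimated at the root-$n$ rate for $K$ up to a multiple of $n/\log n$, and for every $\beta>1/4$, whatever $s$. The two estimands rest on similar assumptions, but with many treatment values the Wald-CIC can be harder to estimate by a power of $n$.

Earlier work on changes-in-changes gives sufficient conditions for root-$n$ estimation. Athey and Imbens (2006) treat a fixed number of cells, while Melly and Santangelo (2015) and Sun and Tchetgen Tchetgen (2025) allow for continuous covariates. D'Haultfœuille, Hoderlein and Sasaki (2023) study a continuous treatment with a time trend common to all treatment values. Minimax results exist for averages of conditional means: see Robins et al. (2009), Zeng et al. (2024), and Kramer, Kennedy and Opper (2026). We know of none for averages of quantile-quantile transforms.

Our methods also have antecedents. Pairing polynomial approximation with moment-matching priors is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Related logarithmic gains appear in Vinayak et al. (2019) and in Han, Jiao and Mukherjee (2020), who also obtain exact rates under integrated smoothness. Unbiased estimators of L-moments go back to Hosking (1990), and Schindl et al. (2026) use L-moments to formulate trend assumptions. The beta-binomial decomposition we use can be found in Derriennic (1981) and Diaconis, Khare and Saloff-Coste (2008).

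Section 2 treats finitely many treatment values. Section 3 covers continuous treatments and the Wald-TC, and Section 4 concludes. All proofs are in the appendix.

## 2 Treatments with many values

### 2.1 Framework

Let $G\in\{0,1\}$ be the group, $T\in\{0,1\}$ the period, $D$ the treatment and $Y$ the outcome. As in CD, $(Y_{gt},D_{gt})$ is distributed as $(Y,D)$ in the cell $G=g,T=t$. Let $F_{dgt}$ and $f_{dgt}$ be the cdf and density of $Y_{gt}$ given $D_{gt}=d$. We observe four independent i.i.d. samples, one per cell, each of size $n\ge3$. We fix constants $M\ge24$ and $s\geq 0$.

**Assumption 1** (Fuzzy changes-in-changes model). *$Y$ and $D$ take values in $[0,1]$, and:*

1. *$D=D(T)$ with $D(t)=\tau_{Gt}(V)$, where each $\tau_{gt}$ is nondecreasing and $V\perp\!\!\!\perp T\mid G$.*
2. *$Y=Y(D)$ with $Y(d)=h_d(U_d,T)$, where $h_d$ is strictly increasing in its first argument and $U_d\perp\!\!\!\perp T\mid G,D(0)$.*
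3. *$D_{01}\sim D_{00}$, $D_{11}$ stochastically dominates $D_{10}$, and $E(D_{11})-E(D_{10})\ge1/M$.*
4. *Each $F_{dgt}$ is continuous, and strictly increasing on $[0,1]$.*

Let $Q_d=F_{d01}^{-1}\circ F_{d00}$. Our target is
$$W_{CIC}=\frac{E(Y_{11})-\mu}{E(D_{11})-E(D_{10})},\qquad \mu=E\big(Q_{D_{10}}(Y_{10})\big).$$
With finitely many treatment values, CD show that $W_{CIC}$ is the switchers' average causal response. We have rescaled the treatment to $[0,1]$, so the bound on the first stage is a fixed fraction of its range.

For a continuous function on $[0,1]$, let $\|f\|_0=\sup|f|$. For $t=k+a$, with $k\geq 0$ an integer and $a\in(0,1]$, let
$$\|f\|_t=\max_{i\le k}\|f^{(i)}\|_0+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^a}.$$
Let $\mathcal F_s$ be the set of cdfs on $[0,1]$ with a continuous density $f$ such that $f\ge1/M$ and $\|f\|_s\le M$. This set is closed under mixtures.

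**Assumption 2** (Regular outcome distributions). *$F_{d00}$, $F_{d01}$ and $F_{d10}$ belong to $\mathcal F_s$ for every $d$.*

**Assumption 3** ($K$ treatment values). *$D\in\{1/K,2/K,\dots,1\}$, and $p_{gk}=P(D_{g0}=k/K)$ lies in $[1/(MK),M/K]$ for all $g$ and $k$.*

For a set of distributions $\mathcal P$, the minimax error is
$$R_n(\mathcal P)=\inf_{\widehat W}\sup_{P\in\mathcal P}E_P\big|\widehat W-W_{CIC}\big|.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $M$ and the smoothness indices.

### 2.2 The minimax rate

**Theorem 2.1.** *Let $\mathcal P_{s,K}$ be the set of distributions satisfying Assumptions 1–3. If $K\ge2$ and $K\log(eK)\le n$, then*
$$R_n(\mathcal P_{s,K})\asymp n^{-1/2}+\Big(\frac{K}{n\log(eK)}\Big)^{s+1/2}.$$

The error is $O(n^{-1/2})$ exactly when $K/\log(eK)=O(n^{2s/(2s+1)})$, which gives the thresholds stated in the introduction. The proof also shows that a uniformly valid 95% confidence interval has worst-case expected length at least of this order.

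The intuition is as follows. With $m=n/K$ observations per treatment value, the level of $F_{d01}$ in the middle of the distribution is known only up to a shift $\xi$ of order $m^{-1/2}$. Suppose that $f_{d01}$ and $f_{d10}$ both oscillate at frequency $\omega$, with the largest admissible amplitude $\omega^{-s}$. The quantile-quantile transform superimposes the two oscillations, and $\xi$ decides whether they are in phase. This contributes a term of order $\omega^{-2s-1}\cos(\omega\xi)$ to $\mu$. Once $\omega$ exceeds a multiple of $\sqrt{m\log K}$, even the average of this term over the $K$ values cannot be learned.

### 2.3 A bias-corrected Wald-CIC estimator

Consider first a single treatment value, and write $A,B,C$ for $F_{d00},F_{d01},F_{d10}$. Its contribution to $\mu$ is proportional to
$$\theta(A,B,C)=\int B^{-1}\circ A\,dC=\int_0^1q(u)r(u)\,du,\qquad q=B^{-1},\quad r=(C\circ A^{-1})'.$$
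Take independent samples $X_1,\dots,X_N$ from $A$, $Z_1,\dots,Z_{N+1}$ from $B$, and $\tilde X_1,\dots,\tilde X_N$ from $C$. Let $R_i=\#\{l:X_l\le\tilde X_i\}$. A version of the plug-in estimator is
$$\widehat\theta^{\,0}=\frac1N\sum_{i=1}^NZ_{(R_i+1)}.$$
Even when $B$ is uniform, its bias is $(1-2\theta)/(N+2)$, and averaging over treatment values need not reduce it.

Let $\psi_0,\dots,\psi_N$ be the orthonormal polynomials, with positive leading coefficients, for the uniform distribution on $\{0,\dots,N\}$. Define
$$z_j=\frac1{N+1}\sum_{k=0}^N\psi_j(k)Z_{(k+1)},\qquad w_j=\frac1N\sum_{i=1}^N\psi_j(R_i),\qquad \rho_j=\prod_{i=1}^j\Big(\frac{N+1-i}{N+1+i}\Big)^{1/2}.$$
Up to normalization, $z_j$ is a sample L-moment, while $w_j$ is a rank statistic. Our estimator is
$$\widehat\theta=\widehat\theta^{\,0}+\sum_{j=1}^J(\rho_j^{-2}-1)z_jw_j .$$

**Lemma 1.** *Let $A,B,C\in\mathcal F_s$, $N\ge1$, $0\le J\le N/2$ and $\sigma=\min(s,1/2)$. Then*
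$$|E\widehat\theta-\theta|\lesssim(J+1)^{-2s-1},\qquad \operatorname{Var}(\widehat\theta)\lesssim N^{-1}+N^{-1-\sigma}e^{9J^2/N}.$$

We now combine treatment values. Call the observations with $D=k/K$ class $k$. Let $N_k+1$ be the smallest size of that class among cells $00$, $01$ and $10$. Compute $\widehat\theta_k$ from the first observations of the class in each cell, with $N=N_k$ and
$$J=\Big\lfloor\min\Big(\frac{N_k}2,\sqrt{\kappa N_k\log(eK)}\Big)\Big\rfloor,\qquad \kappa=\frac1{36(2s+1)}.$$
Set $\widehat\theta_k=0$ if $N_k<1$. With $\widehat p_k$ the share of class $k$ in cell $10$, and bars denoting sample means, let
$$\widehat\mu=\sum_k\widehat p_k\widehat\theta_k,\qquad \widehat W=\frac{\bar Y_{11}-\widehat\mu}{\max(\bar D_{11}-\bar D_{10},\,1/M)}.$$

This estimator attains the rate of Theorem 2.1. Any smaller fixed $\kappa>0$ also works, so only an upper bound on $s$ is needed. The correction adds variance to each $\widehat\theta_k$, but that variance averages out across classes.

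## 3 Extensions

### 3.1 Continuous treatment

We replace Assumption 3 by the following condition, where $\beta>0$.

**Assumption 3′** (Continuous treatment). *$D_{00}$ and $D_{10}$ have densities $p_0$ and $p_1$ on $[0,1]$, with values in $[1/M,M]$ and $\|p_1/p_0\|_\beta\le M$.*

We consider two ways in which the outcome densities in cells $00$, $01$ and $10$ may depend smoothly on the treatment.

**Assumption 4** (Mean-square smoothness). *$\beta\le1$ and, in these three cells, $\int_0^{1-u}\|f_{x+u,gt}-f_{xgt}\|_0^2\,dx\le M^2u^{2\beta}$ for all $u\in(0,1)$.*

**Assumption 4′** (Hölder smoothness). *In these three cells, $\|x\mapsto f_{xgt}(y)\|_\beta\le M$ for all $y$.*

Let $\mathcal P^{2}_{s,\beta}$ be defined by Assumptions 1, 2, 3′ and 4, and $\mathcal P^\infty_{s,\beta}$ by Assumptions 1, 2, 3′ and 4′. When $\beta\le1$, the second set is contained in the first. Let
$$\gamma=\frac{\beta(2s+1)}{2\beta+1}.$$

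**Theorem 3.1.**

1. *Suppose that $\beta\le1$, and that either $s<1/2$ or $\min(s,\beta)\ge1/2$. Then*
$$R_n(\mathcal P^2_{s,\beta})\asymp n^{-1/2}+(n\log n)^{-\gamma}.$$
2. *For all $s\ge0$ and $\beta>0$,*
$$R_n(\mathcal P^\infty_{s,\beta})\gtrsim n^{-1/2}+n^{-\gamma}(\log n)^{\gamma-2s-1}.$$

We have $\gamma\ge1/2$ if and only if $4\beta s\ge1$. This condition is therefore necessary for root-$n$ estimation, and it is sufficient in the range of Point 1. When $\beta=s\le1$, we have $\gamma=s$ and the rate in Point 1 is $n^{-1/2}+(n\log n)^{-s}$. Under Hölder smoothness, the rate is then the same up to at most a factor $\log n$.

The upper bound applies the estimator of Subsection 2.3 after grouping the treatment into intervals. This is CD's device of merging treatment values, with a number of categories that grows with $n$. The bias from merging is the remainder in a linear expansion of $\theta$. Such remainders are usually quadratic, but here the exponent is $2s+1$ when $s<1/2$ (Lemma 4).

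### 3.2 Comparison with the Wald-TC

Let $\delta_d=E(Y_{01}\mid D_{01}=d)-E(Y_{00}\mid D_{00}=d)$ and
$$W_{TC}=\frac{E(Y_{11})-E(Y_{10})-E(\delta_{D_{10}})}{E(D_{11})-E(D_{10})}.$$
The next result is elementary and serves as a benchmark. It concerns $W_{TC}$ as a functional of the data, and its proof does not use Points 1–2 of Assumption 1.

**Theorem 3.2.** *For every $s\ge0$, $W_{TC}$ can be estimated with mean absolute error $\lesssim n^{-1/2}$, uniformly over $\mathcal P_{s,K}$ if $K\le n/(8M\log n)$, and uniformly over $\mathcal P^2_{s,\beta}$ or $\mathcal P^\infty_{s,\beta}$ if $\beta>1/4$.*

For instance, take $s=0$ and $K\asymp\sqrt n$. The Wald-TC can be estimated at rate $n^{-1/2}$, while the best rate for the Wald-CIC is $n^{-1/4}(\log n)^{-1/2}$.

## 4 Conclusion

In the models studied here, the number of treatment values that the Wald-CIC can accommodate is governed by the smoothness of the outcome densities. Without uniform smoothness, no estimator remains root-$n$ consistent as that number grows. With smoothness, a bias correction reaches the exact threshold.

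Our results concern rates, and we have not derived constants or limiting distributions. We also leave open the regime $K\log(eK)>n$ and, for a continuous treatment, matching bounds for general $(s,\beta)$.

## Appendix: proofs

Throughout, $m=n/K$ and $I_k=((k-1)/K,k/K]$.

### Lemma 1

**Two identities.** Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, with positive leading coefficients. Let $U$ be uniform on $[0,1]$ and $R\mid U\sim\text{Bin}(N,U)$. Then $R$ is uniform on $\{0,\dots,N\}$, and $U\mid R=k\sim\text{Beta}(k+1,N+1-k)$.

For $j\le N$, $E(R^j\mid U)$ is a polynomial with leading term $N(N-1)\cdots(N-j+1)U^j$. Likewise, $E(U^j\mid R)$ is a polynomial with leading term $R^j/[(N+2)\cdots(N+j+1)]$. The two conditional expectation operators are adjoint. So $E(\psi_j(R)\mid U)$ has degree $j$ and is orthogonal to all lower degrees, and is therefore a positive multiple of $\ell_j(U)$. The same holds with the roles reversed. Both multiples equal $E(\psi_j(R)\ell_j(U))$, and the leading terms show that their product is $\rho_j^2$. Thus
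$$E(\psi_j(R)\mid U)=\rho_j\ell_j(U).\tag{1}$$

Next, consider the operator
$$f\mapsto (k+1)(N-k)[f(k)-f(k+1)]+k(N+1-k)[f(k)-f(k-1)].$$
It is symmetric on $\{0,\dots,N\}$, and maps $k^j$ to $j(j+1)k^j$ plus terms of lower degree. Its eigenfunctions are therefore the $\psi_j$, with eigenvalues $j(j+1)$. Evaluating its quadratic form at $f(k)=Z_{(k+1)}$ gives
$$\sum_{j=0}^Nj(j+1)z_j^2=\frac1{N+1}\sum_{k=0}^{N-1}(k+1)(N-k)\big(Z_{(k+2)}-Z_{(k+1)}\big)^2.\tag{2}$$

**Bias.** Let $q_j$ and $r_j$ be the Legendre coefficients of $q$ and $r$. Since $q'=1/(B'\circ q)$ and $r=(C'/A')\circ A^{-1}$, the chain rule gives $\|q\|_{s+1}+\|r\|_s\lesssim1$. Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7) states that any $f$ is within a multiple of $(J+1)^{-t}\|f\|_t$, in supremum norm, of a polynomial of degree at most $J$. Hence, for all $J\ge0$,
$$\sum_{j>J}q_j^2\lesssim(J+1)^{-2s-2},\qquad\sum_{j>J}r_j^2\lesssim(J+1)^{-2s}.\tag{3}$$

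We have $EZ_{(k+1)}=E(q(U)\mid R=k)$, so (1) gives $Ez_j=\rho_jq_j$. The variable $A(\tilde X_i)$ has density $r$, and $R_i\mid\tilde X_i\sim\text{Bin}(N,A(\tilde X_i))$, so $Ew_j=\rho_jr_j$. Moreover, $(z_j)$ and $(w_j)$ are independent, and $\widehat\theta^{\,0}=\sum_{j=0}^Nz_jw_j$. With $\rho_j=0$ for $j>N$, it follows that
$$E\widehat\theta-\theta=-\sum_{j>J}(1-\rho_j^2)q_jr_j.$$
The bias bound follows from (3) and the Cauchy–Schwarz inequality.

**Variance of $\widehat\theta^{\,0}$.** Both $B(Z_{(R_i+1)})-R_i/N$ and $R_i/N-A(\tilde X_i)$ have second moments $\lesssim1/N$, and $q$ is Lipschitz. So $\widehat\theta^{\,0}$ is within $O(N^{-1/2})$, in $L^2$, of the bounded i.i.d. average $N^{-1}\sum_iq(A(\tilde X_i))$. Hence $\operatorname{Var}(\widehat\theta^{\,0})\lesssim1/N$.

**Second moment of the correction.** For $1\le j\le J\le N/2$, we have $\rho_j^{-2}\le\prod_{i\le j}(1+4i/N)\le e^{4j^2/N}$, so
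$$0\le\rho_j^{-2}-1\le(4j^2/N)e^{4J^2/N}.$$
The spacings of the $Z_i$ have second moments $\lesssim N^{-2}$, so (2) gives $E\sum_jj^2z_j^2\lesssim1$. By Cauchy–Schwarz and independence,
$$E(\widehat\theta-\widehat\theta^{\,0})^2\lesssim N^{-2}e^{8J^2/N}\sum_{j=1}^Jj^2Ew_j^2.\tag{4}$$
Summing (3) over dyadic blocks gives $\sum_{j\le J}j^2(Ew_j)^2\lesssim J^{2-2\sigma}$.

It remains to bound the variances of the $w_j$. Let $u_1<\dots<u_N$ be the ordered $A(X_l)$, with $u_0=0$ and $u_{N+1}=1$, and let $S_k=u_{k+1}-u_k$. Given $X=(X_l)$, the $R_i$ are i.i.d. with
$$P(R_i=k\mid X)=\int_{u_k}^{u_{k+1}}r=r(k/N)S_k+e_k,\qquad|e_k|\lesssim S_k\big(S_k+|u_k-k/N|\big)^\sigma.$$
There are three contributions.

- Since $r$ is bounded and $ES_k=1/(N+1)$, we have $E\operatorname{Var}(w_j\mid X)\lesssim1/N$.
- The covariance matrix of $(S_k)$ is at most the identity divided by $(N+1)(N+2)$. So $\operatorname{Var}\big(\sum_k\psi_j(k)r(k/N)S_k\big)\lesssim1/N$.
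- We have $ES_k^4\lesssim N^{-4}$, $E(u_k-k/N)^2\lesssim1/N$ and $4\sigma\le2$, so $Ee_k^2\lesssim N^{-2-\sigma}$. Parseval's identity then gives $\sum_jE\big(\sum_k\psi_j(k)e_k\big)^2=(N+1)\sum_kEe_k^2\lesssim N^{-\sigma}$.

Therefore $\sum_{j=1}^J\operatorname{Var}(w_j)\lesssim J/N+N^{-\sigma}$. As $\sigma\le1/2$,
$$\sum_{j=1}^Jj^2Ew_j^2\lesssim J^{2-2\sigma}+J^3/N+J^2N^{-\sigma}\lesssim N^{1-\sigma}e^{J^2/N}.$$
Inserting this into (4) completes the proof. ∎

### Theorem 2.1: upper bound

Let $b=(m\log(eK))^{-s-1/2}$. We prove a statement that will be used again. Suppose that in cells $00$, $01$ and $10$, each of $K$ classes has a probability in $[1/(MK),M/K]$ and an outcome cdf in $\mathcal F_s$. Let $\theta_k$ be the value of $\theta$ at the three cdfs of class $k$. If $\log(eK)\le m$, then
$$E\Big|\widehat\mu-\sum_kp_{1k}\theta_k\Big|\lesssim n^{-1/2}+b.\tag{5}$$

Let $\bar N_k=\max(N_k,1)$. When $m\ge4M$, Chernoff's bound gives
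$$P\big(N_k<m/(4M)\big)\le3e^{-m/(8M)}.\tag{6}$$
Hence $E\bar N_k^{-t}\lesssim m^{-t}$ for each fixed $t>0$, a bound that is trivial when $m<4M$. Also, $E\widehat p_k^{\,4}\lesssim K^{-4}$.

Given the class labels, the $\widehat\theta_k$ are independent. By Lemma 1, their conditional biases $b_k$ and variances $v_k$ satisfy
$$|b_k|\lesssim\bar N_k^{-2s-1}+(\bar N_k\log(eK))^{-s-1/2},\qquad v_k\lesssim\bar N_k^{-1}+\bar N_k^{-1-\sigma}K^{9\kappa}.$$
These bounds also hold when $N_k<1$. The left side of (5) is at most
$$\sum_kE(\widehat p_k|b_k|)+\Big(\sum_kE(\widehat p_k^{\,2}v_k)\Big)^{1/2}+E\Big|\sum_k(\widehat p_k-p_{1k})\theta_k\Big|.$$
The last term is at most $n^{-1/2}$. By Cauchy–Schwarz and $m^{-2s-1}\le b$, the total is
$$\lesssim b+n^{-1/2}\big(1+m^{-\sigma/2}K^{9\kappa/2}\big).$$

Let $t=1/(4s+2)$, so that $9\kappa/2=t/4$ and $st\le\sigma/2$. Then
$$m^{-\sigma/2}K^{9\kappa/2}\le(K^{1/4}m^{-s})^t\le1+K^{1/4}m^{-s}\lesssim1+\sqrt n\,b,$$
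because $\sqrt n\,b=K^{1/2}m^{-s}(\log(eK))^{-s-1/2}$. This proves (5).

Under Assumption 3, $\sum_kp_{1k}\theta_k=\mu$. The sample means in $\widehat W$ have errors $O(n^{-1/2})$, and both the true and the estimated denominators are at least $1/M$. The upper bound follows. ∎

### Theorem 2.1: lower bound

We use the standard two-prior argument. Suppose that two priors on the model put $W_{CIC}$ in two sets at distance $\Delta$, and that the induced laws of the data are within total variation distance $1/2$. Any test between them has error probabilities summing to at least $1/2$, so $R_n\ge\Delta/8$. Similarly, a uniformly valid 95% interval meets both sets with probability at least $0.4$.

We build the priors for discrete and continuous treatments at once.

**A family of causal models.** Let $V$ and $\varepsilon$ be independent and uniform on $[0,1]$, and independent of $(G,T)$. Let $\Lambda(v)=v+v(1-v)/2$. In the continuous case, set $\tau_{11}=\Lambda$ and let the other $\tau_{gt}$ be the identity. In the discrete case, round these functions up to the next multiple of $1/K$.

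Then $D_{01}\sim D_{00}\sim D_{10}$ is uniform, and $D_{11}$ dominates $D_{10}$. The first stage equals $1/12$ in the continuous case. Since $\Lambda'\le3/2$, we have $x-\Lambda^{-1}(x)\ge x(1-x)/3$, so in the discrete case it equals
$$\frac1K\sum_{k=1}^{K-1}\Big(\frac kK-\Lambda^{-1}\Big(\frac kK\Big)\Big)\ge\frac{K^2-1}{18K^2}\ge\frac1{24}.$$

Take any $B^d,C^d\in\mathcal F_s$. In the discrete case, require both to be the identity at every $d$ with $P(D(0)=D(1)=d\mid G=1)>0$. In the continuous case, $D(1)\ne D(0)$ almost surely in group 1, and there is no requirement. Set $h_d(u,0)=u$, $h_d(u,1)=(B^d)^{-1}(u)$ and
$$U_d=\begin{cases}\varepsilon&\text{if }G=0,\\ (C^d)^{-1}(\varepsilon)&\text{if }G=1,\ d=D(0),\\ B^d(\varepsilon)&\text{if }G=1,\ d\ne D(0).\end{cases}$$
Assumptions 1 and 2 hold, as does Assumption 3 or 3′. We have $F_{d00}=\mathrm{id}$, $F_{d01}=B^d$ and $F_{d10}=C^d$. In cell $11$, $Y=\varepsilon$, whatever $B^d$ and $C^d$.

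**The term $n^{-1/2}$.** Take $B^d=C^d=\mathrm{id}$, so that $W_{CIC}=0$. For the alternative, when $G=1$ and $d\ne D(0)$, replace $U_d$ by an independent variable with density $1+t(2y-1)$, where $t=1/(2\sqrt n)$. The share of switchers is at least the first stage, so $W_{CIC}\ge t/6$. The chi-squared divergence between the two samples is at most $(1+t^2/3)^n-1<1$, so their total variation distance is below $1/2$. Thus $R_n\gtrsim n^{-1/2}$ in all our models.

For the second term we need two lemmas.

**Lemma 2.** *There are $\eta>0$, depending only on $s$, and a smooth function $\varphi$ with the following property. For every $\omega\in\{2\pi,4\pi,\dots\}$, there are cdfs $B_0$ and $C$ such that, for all $|\xi|\le\eta$, the cdfs $B_\xi=B_0+\xi\varphi$ and $C$ have densities $f$ with $\|f-1\|_s\le1/2$, and*
$$\theta(\mathrm{id},B_\xi,C)=\theta^*-a_\omega\cos(\omega\xi),\qquad a_\omega\gtrsim\omega^{-2s-1},$$
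*where $\theta^*$ and $a_\omega$ do not depend on $\xi$.*

*Proof.* Choose a smooth $\varphi$ with $\varphi(0)=\varphi(1)=0$, $\int\varphi=0$, and $\varphi=1$ on $[1/4,3/4]$. Choose a smooth, nonzero $\chi\ge0$ that is symmetric about $1/2$ and supported in $[3/8,5/8]$. With $\alpha=\eta\omega^{-s}$, define
$$B_0^{-1}(u)=u+\frac\alpha\omega\sin(\omega u),\qquad C(u)=u+\frac\alpha\omega\chi(u)\cos(\omega u).$$
We can write $B_0'(y)=1+\alpha H_\alpha(\omega y)$, where $H_\alpha$ and each of its derivatives are bounded uniformly in $\alpha\le1/2$. Therefore $\|B_\xi'-1\|_s+\|C'-1\|_s=O(\eta)$. For small $\eta$, the density condition holds and $|B_\xi(y)-y|<1/8$.

Consequently, $\chi(B_\xi(y))\ne0$ only for $y\in(1/4,3/4)$, where $B_\xi=B_0+\xi$. Using $\int\varphi=0$ and substituting $v=B_0(y)+\xi$,
$$\theta=1-\int_0^1C(B_\xi(y))\,dy=1-\int_0^1B_0-\frac\alpha\omega\int\chi(v)\cos(\omega v)\big[1+\alpha\cos(\omega(v-\xi))\big]dv.$$
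By symmetry, $\int\chi(v)\cos(\omega v)\sin(\omega v)\,dv=0$. The formula follows, with $a_\omega=\alpha^2\omega^{-1}\int\chi(v)\cos^2(\omega v)\,dv$. This integral is positive for each $\omega$ and tends to $\frac12\int\chi$, so it is bounded away from zero. ∎

**Lemma 3.** *There is a universal $c_0\in(0,1]$ such that, for each integer $L\ge1$, there are two distributions $\nu_0,\nu_1$ on $\{-2L,\dots,2L\}$ with the same first $L$ moments, second moments at most $1$, and*
$$\sum_j(-1)^j\big(\nu_0(j)-\nu_1(j)\big)=c_0.$$

*Proof.* Let $f(x)=\max(2x-1,0)^5$, and consider its Bernstein polynomial
$$\Pi(x)=\sum_{i=0}^{2L}f\Big(\frac i{2L}\Big)\binom{2L}ix^i(1-x)^{2L-i}.$$
It is divisible by $x^{L+1}$, and $\Pi(1)=1$. Its derivatives are averages of scaled finite differences of $f$, so $\|\Pi^{(i)}\|_0\le\|f^{(i)}\|_0$ for $i\le4$.

Write $\Pi(\sin^2(t/2))=\sum_{|j|\le2L}x_je^{\mathrm ijt}$, with real $x_j$. This function and its first four derivatives are bounded uniformly in $L$, so $\sum_j(1+j^2)|x_j|\le1/c_0$ for a universal $c_0$. Its zero at $t=0$ gives $\sum_jx_jj^i=0$ for $0\le i\le L$. Its value at $t=\pi$ gives $\sum_j(-1)^jx_j=1$.

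Give $j$ the mass $c_0\max(x_j,0)$ under $\nu_0$ and $c_0\max(-x_j,0)$ under $\nu_1$. The two totals are equal and at most $1$. Put the remaining mass at $0$. ∎

**The priors.** Let $K\ge K_0$, where $K_0\ge11$ is a large constant. Let $L=\lceil\log(eK)\rceil$, and take a multiple $\omega$ of $2\pi$ such that
$$\omega\ge c_1\max(\sqrt{mL},L),\tag{7}$$
where $c_1$ is a large constant.

In the discrete case, call $k$ active if $I_k\subset[1/4,3/4]$. At least $K/4$ indices are active. On such intervals $\Lambda(v)-v\ge3/32>1/K$, so all units of group 1 switch. Let $\zeta_k=1$.

In the continuous case, every $k$ is active and $\zeta_k(d)=\zeta(Kd-k+1)$. Here $\zeta$ is a fixed smooth function with values in $[0,1]$ and compact support in $(0,1)$. It equals $1$ on $[0,1]$ except on a set of measure at most $c_0/8$.

Under prior $i\in\{0,1\}$, draw $j_k$ independently from $\nu_i$ for each active $k$. For $d\in I_k$, set
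$$\xi(d)=\frac{\pi j_k}\omega\zeta_k(d),\qquad B^d=B_{\xi(d)},\qquad C^d=C.$$
At inactive values, set $B^d=C^d=\mathrm{id}$. By (7), $|\xi(d)|\le\bar\xi:=2\pi L/\omega\le\eta$.

**The two laws of the data are close.** Condition on all observed treatments, whose law does not depend on $(j_k)$. Only the outcomes in cell $01$ depend on $(j_k)$, and they are independent across the intervals $I_k$ under each prior. Suppose that $I_k$ contains $n_k$ observations of that cell. Their likelihood ratio with respect to sampling from $B_0$ is
$$\prod_{l=1}^{n_k}\Big(1+\frac{\pi j_k}\omega\zeta_k(D_l)\frac{\varphi'(Y_l)}{B_0'(Y_l)}\Big).$$
Under $B_0$, the function $\varphi'/B_0'$ has mean zero and second moment at most $c_2=2\int(\varphi')^2$. Expanding the product therefore gives orthogonal terms, and those of degree at most $L$ have the same average under both priors. The squared $L^2$ distance between the two averaged ratios is thus at most
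$$4\sum_{i>L}\binom{n_k}i(c_2\bar\xi^2)^i.$$

For $i>L$, we have $E\binom{n_k}i\le m^i/i!\le(em/L)^i$. For large $c_1$, (7) gives $ec_2\bar\xi^2m/L\le e^{-4}$, so the last display has expectation at most $4e^{-4L}$. Each interval then contributes at most $e^{-2L}$ to the total variation distance. The total is at most $Ke^{-2L}<1/4$.

**The targets are separated.** By Lemma 2, $W_{CIC}=W^*+a\,\Gamma$, where $W^*$ and $a\ge a_\omega/4$ do not depend on $(j_k)$. Here $\Gamma$ is the average, over active $k$, of the mean of $\cos(\omega\xi(d))$ on $I_k$. These means are i.i.d., lie in $[-1,1]$, and are within $c_0/4$ of $(-1)^{j_k}$. So the expectations of $\Gamma$ under the two priors differ by at least $c_0/2$.

If $K_0$ is large, Chebyshev's and Markov's inequalities show that the event
$$|\Gamma-E\Gamma|\le c_0/8,\qquad\sum_kj_k^2\le16K\tag{8}$$
has probability at least $7/8$ under each prior. Condition each prior on this event. The total variation distance is then at most $1/2$, and the targets are separated by $ac_0/4$. We conclude that
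$$R_n(\mathcal P)\gtrsim\omega^{-2s-1}\tag{9}$$
whenever $K\ge K_0$, (7) holds, and $\mathcal P$ contains the distributions satisfying (8).

**Conclusion.** In the discrete case, all these distributions belong to $\mathcal P_{s,K}$. Since $L\le2m$, we can take $\omega\asymp\sqrt{m\log(eK)}$, and (9) gives the second term of the rate. If $K<K_0$, that term is $\lesssim n^{-1/2}$. ∎

### Theorem 3.1

**Lower bounds.** The term $n^{-1/2}$ was obtained above, so we may assume that $n$ is large. In our construction, the only dependence on $d$ is through $f_{d01}=B_0'+\xi(d)\varphi'$.

Under (8), $\|\xi\|_{L^2}\lesssim1/\omega$ and $\|\xi'\|_{L^2}\lesssim K/\omega$. For $\beta\le1$, it follows that
$$\|\xi(\cdot+u)-\xi\|_{L^2[0,1-u]}\lesssim\omega^{-1}\min(1,Ku)\le\omega^{-1}K^\beta u^\beta.$$
So Assumption 4 holds if $\omega$ is a large multiple of $K^\beta$. Take $K=\lceil(n\log n)^{1/(2\beta+1)}\rceil$. Then $\sqrt{mL}\asymp K^\beta\gtrsim L$, so (7) can be met with $\omega\asymp K^\beta$. Equation (9) gives the lower bound in Point 1.

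For any $\beta>0$, we have $\|\xi\|_\beta\lesssim LK^\beta/\omega$. So Assumption 4′ holds if $\omega$ is a large multiple of $LK^\beta$. Take $K=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$. Then $\sqrt{mL}\asymp LK^\beta$, and (9) gives Point 2.

**Upper bound.** We first bound the remainder in the expansion of $\theta$. Let $\Omega(x)=x^{s+1/2}$ if $s<1/2$, and $\Omega(x)=x\log(e+1/x)$ if $s=1/2$. In both cases $\Omega$ is increasing and concave, with $\Omega(0)=0$.

**Lemma 4.** *Let $s\le1/2$. Let $F_0=(A_0,B_0,C_0)$ and $F_1=(A_1,B_1,C_1)$ be any two elements of $\mathcal F_s^3$, and let $\epsilon$ be the largest supremum distance between corresponding densities. Then $|\theta(F_1)-\theta(F_0)|\lesssim\epsilon$ and*
$$|\theta(F_1)-\theta(F_0)-\mathcal L_{F_0}(F_1-F_0)|\lesssim\Omega(\epsilon^2),$$
*where $\mathcal L_{F_0}$ is the linear functional given by (10) at $t=0$.*

*Proof.* Write $(\dot A,\dot B,\dot C)=F_1-F_0$ and $F_t=F_0+t(F_1-F_0)$. Let $Q_t=B_t^{-1}\circ A_t$ and $S_t=Q_t^{-1}$. Implicit differentiation gives
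$$\partial_tQ_t=\frac{\dot A-\dot B\circ Q_t}{B_t'\circ Q_t},\qquad\partial_tS_t=\frac{\dot B-\dot A\circ S_t}{A_t'\circ S_t}.$$
Both are $O(\epsilon)$. Moreover,
$$\partial_t\theta(F_t)=\int_0^1Q_t\,\dot C'+\int_0^1\frac{\dot A-\dot B\circ Q_t}{B_t'\circ Q_t}\,C_t'.\tag{10}$$
This is also $O(\epsilon)$, which proves the first claim, and the second when $\epsilon\ge1/2$.

Suppose now that $0<\epsilon<1/2$. Let $u=1/B_0'$ and $v=(\dot A-\dot B\circ Q_0)C_0'$, so that $\|u\|_s\lesssim1$ and $\|v\|_s\lesssim\epsilon$. In (10), we can replace $B_t'$ by $B_0'$, $C_t'$ by $C_0'$, and $Q_t$ by $Q_0$ everywhere but in the denominator, at a cost $O(\epsilon^2)$. Up to $O(\epsilon^2)$, the difference between (10) at $t$ and at $0$ is therefore
$$\int_0^1(u\circ Q_t-u\circ Q_0)\,v=\int_0^1u\,dH,\qquad H(y)=\int_{S_0(y)}^{S_t(y)}v.$$

We have $H(0)=H(1)=0$. Since $S_t'=B_t'/(A_t'\circ S_t)$, the maps $S_t$ are uniformly Lipschitz and $\|S_t'-S_0'\|_0\lesssim\epsilon^s$. Hence
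$$\|H'\|_0=\|(v\circ S_t)S_t'-(v\circ S_0)S_0'\|_0\lesssim\epsilon^{1+s}.$$
Also, $H=\int_0^t(v\circ S_x)\,\partial_xS_x\,dx$, and each of the two factors has $\|\cdot\|_s$ norm $O(\epsilon)$. Hence $\|H\|_s\lesssim\epsilon^2$.

We conclude by refining partitions, as in Young (1936). Let $\Sigma_i$ be the left-endpoint Riemann–Stieltjes sum for $\int u\,dH$ on $2^i$ equal intervals. Then $\Sigma_0=0$. The difference $\Sigma_{i+1}-\Sigma_i$ is a sum of $2^i$ products of an increment of $u$ and an increment of $H$, over intervals of length $2^{-i-1}$. Thus
$$|\Sigma_{i+1}-\Sigma_i|\lesssim2^{i(1-2s)}\epsilon^2,\qquad\Big|\int u\,dH-\Sigma_i\Big|\lesssim2^{-is}\epsilon^{1+s}.$$
Summing up to the $i$ with $\epsilon/2<2^{-i}\le\epsilon$ gives $|\int u\,dH|\lesssim\Omega(\epsilon^2)$. Integrating over $t$ proves the lemma. ∎

If $\min(s,\beta)\ge1/2$, the model is contained in the one with $s=\beta=1/2$ and a larger $M$. We may therefore assume that $s\le1/2$. We may also assume that $n$ is large.

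Use the estimator of Subsection 2.3 with the classes $\{D\in I_k\}$. Let $p_{gk}=P(D_{g0}\in I_k)$, and let $\lambda_{gk}$ be the law of $D_{g0}$ given $D_{g0}\in I_k$. The class cdfs are mixtures with weights $\lambda_{0k}$ in cells $00$ and $01$, and $\lambda_{1k}$ in cell $10$. They belong to $\mathcal F_s$, so (5) applies. It remains to compare $\sum_kp_{1k}\theta_k$ with $\mu$.

Let $F_x=(F_{x00},F_{x01},F_{x10})$ and $F_k^*=\int F_x\,d\lambda_{1k}(x)$. For $x\in I_k$, let $\epsilon(x)$ be the distance between $F_x$ and $F_k^*$ defined in Lemma 4. The density of $\lambda_{1k}$ is at most $M^2K$, so Jensen's inequality and Assumption 4 give
$$\int_0^1\epsilon(x)^2dx\lesssim K\int_0^{1/K}u^{2\beta}du\lesssim K^{-2\beta}.$$
Apply Lemma 4 around $F_k^*$ and integrate with respect to $\lambda_{1k}$. The linear term vanishes. By concavity of $\Omega$,
$$\Big|\mu-\sum_kp_{1k}\theta(F_k^*)\Big|\lesssim\int_0^1\Omega(\epsilon(x)^2)\,dx\lesssim\Omega(K^{-2\beta}).$$

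Next, Assumption 3′ gives $d\lambda_{0k}/d\lambda_{1k}=1+O(K^{-\beta})$. In cells $00$ and $01$, the class cdfs differ from those in $F_k^*$ by the corresponding components of
$$\int(F_x-F_k^*)\Big(\frac{d\lambda_{0k}}{d\lambda_{1k}}(x)-1\Big)d\lambda_{1k}(x).$$
In cell $10$ they coincide. The distances $\epsilon_k$ between the corresponding densities thus satisfy
$$\sum_kp_{1k}\epsilon_k\lesssim K^{-\beta}\int_0^1\epsilon(x)\,dx\lesssim K^{-2\beta}.\tag{11}$$
By Lemma 4, $|\theta_k-\theta(F_k^*)|\lesssim\epsilon_k$. Altogether, when $K\log(eK)\le n$,
$$E|\widehat W-W_{CIC}|\lesssim n^{-1/2}+\Big(\frac K{n\log(eK)}\Big)^{s+1/2}+\Omega(K^{-2\beta}).$$

If $s<1/2$, take $K=\lceil(n\log n)^{1/(2\beta+1)}\rceil$. The last two terms are then of order $(n\log n)^{-\gamma}$. If $s=\beta=1/2$, take $K=\lceil\sqrt n\log n\rceil$. They are then $K/(n\log(eK))$ and $\log(e+K)/K$, both of order $n^{-1/2}$. ∎

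### Theorem 3.2

In $\widehat\mu$, replace $\widehat\theta_k$ by the difference between the class means in cells $01$ and $00$, or by $0$ if $N_k<1$. The conditional bias is at most $1\{N_k<1\}$ in absolute value, and the conditional variance is $\lesssim1/\bar N_k$. By (6) and the argument for (5), the resulting statistic estimates
$$\sum_kp_{1k}E(\delta_{D_{00}}\mid D_{00}\in I_k)$$
with error $\lesssim n^{-1/2}+e^{-m/(16M)}$. This is $O(n^{-1/2})$ when $K\le n/(8M\log n)$. In the discrete case, the displayed quantity is $E(\delta_{D_{10}})$.

In the continuous case, we may assume that $\beta\le1$, by enlarging $M$, and that $n$ is large. Take $K=\lfloor n/(8M\log n)\rfloor$. By (11), whose proof holds for every $s$, the displayed quantity differs from $E(\delta_{D_{10}})$ by $O(K^{-2\beta})$. This is $O(n^{-1/2})$ when $\beta>1/4$. The other terms of $W_{TC}$ are estimated by sample means, with the denominator truncated as in $\widehat W$. ∎
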